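# Learning Markov Chain Choice Models via Rescaled Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov chain choice model is a standard generalization of softmax choice. A user moves between options along a Markov chain and selects the first one that is on offer. Exact choice probabilities on two and three products are known to identify the model. To our knowledge, no method was known that learns every such model from polynomially many observed choices. The obstacle is that arbitrarily small transition probabilities can decide the outcome.

We give such a method, with no assumption on the size of the parameters or on the mixing time. With $n$ options, it observes $\widetilde O(n^6/\epsilon^2)$ choices from slates of at most three products, all fixed in advance. It then predicts the choice distribution on every slate to $\ell_1$ error $\epsilon$ in polynomial time. This sample size is optimal up to a logarithmic factor among non-adaptive learners that use slates of bounded size. Slates of two products never suffice.

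With a larger polynomial sample, we also output an actual Markov chain with the same guarantee. The main tool is the rescaled residual $u-\langle u,\mathbf 1\rangle b$ from softmax regression, which turns the fitting problem into one linear program. An application to assortment optimization follows.

## 1 Introduction

A choice model predicts which option a user selects from an offered set, called a *slate*. Such models are used in recommendation, preference learning and retail. The simplest is softmax, or multinomial logit. Under softmax, the demand for a missing option is shared among the other options in proportion to their popularity, so the model cannot express that two options are close substitutes. Blanchet, Gallego and Goyal [BGG16] proposed describing substitution by a Markov chain. Their model is much more expressive, and the slate with the highest revenue can still be computed efficiently.

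**Definition 1.1 (Markov chain choice model).** Let $V$ be a set of $n\ge2$ options. Let $O\subseteq V$ be either empty or a single *outside option* that is always offered. The elements of $V\setminus O$ are *products*. A *slate* is a nonempty set $S$ with $O\subseteq S\subseteq V$.

A model consists of a distribution $\lambda$ on $V$ and an irreducible stochastic matrix $\rho\in\mathbb R^{V\times V}$. Run the chain $\rho$ from an initial state drawn from $\lambda$. The *choice distribution* $P_S$ is the law of the first state of the walk that lies in $S$.

The outside option is usually drawn as an absorbing state. Its row of $\rho$ never affects a choice, so we may take that row to be uniform. Irreducibility then says only that every product can lead to the outside option. Softmax is the case in which every row of $\rho$ equals $\lambda$.

**Definition 1.2 (Learning on all slates).** A learner offers slates $S$ and observes independent draws from $P_S$. It is *non-adaptive* if it selects all its slates in advance. It must output a predictor $Q$ such that
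$$\|Q_T-P_T\|_1\le\epsilon\quad\text{for every slate }T.$$
It is *proper* if the output is itself a Markov chain choice model.

The parameters can be recovered from the full slate and the slates that omit one product [BGG16]. Gupta and Hsu [GH20] recover them from slates of two and three products. Both results take the choice probabilities as exact, and estimating the parameters to small additive error does not solve Definition 1.2.

To see why, suppose two products substitute for each other with probability $1-t$. On a slate that omits both, the choice depends on where the walk goes when it leaves the pair. That information lies in entries of $\rho$ of size at most $t$, and $t$ can be arbitrarily small. Such groups can also overlap and nest. This raises the following question:

> *Can every Markov chain choice model be learned on all slates from polynomially many choices among a few products, in polynomial time?*

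We show that it can. The starting point is an idea of Gao, Song and Yin [GSY23]. They replace the softmax residual $\langle u,\mathbf 1\rangle^{-1}u-b$ by the *rescaled residual*
$$u-\langle u,\mathbf 1\rangle\, b. \tag{1}$$
This expression is linear in $u$, however small the normalizer is. We apply it to the demand diverted from a missing option and to the flow along each edge of the chain.

**Our contributions.**

- We give a polynomial-time learner for all Markov chain choice models. Its guarantees involve no condition number.
- We determine the non-adaptive sample complexity with bounded slates up to a logarithmic factor, and we show that three products per slate are necessary.
- We make the learner proper, so that existing assortment algorithms can be run on its output.

### 1.1 Our Results

**Theorem 1.3 (Main result, informal version of Theorem F.1).** The following hold for learning Markov chain choice models on all slates with error $\epsilon$ and failure probability $\delta$.

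- A non-adaptive polynomial-time learner needs only $O(n^6\epsilon^{-2}\log(n/\delta))$ choices from slates of at most three products.
- With slates of any constant size, non-adaptive learners need $\Omega(n^6/\epsilon^2)$ choices and adaptive learners need $\Omega(n^5/\epsilon^2)$. With two products per slate, learning is impossible.
- A proper non-adaptive polynomial-time learner needs only $O(n^{14}\epsilon^{-2}\log(n/\delta))$ choices from slates of at most three products.

We do not claim that the exponent in the last item is optimal.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 outlines the arguments. Section 5 states two properties of hitting distributions, and Section 6 gives the algorithms. Section 7 concludes. The full proofs are in the appendix.

## 2 Related Work

**Markov chain choice.** The closest work is [GH20]. The identity in Part 3 of Fact 3.4, and the idea of using it to form linear equations from small slates, come from that paper. We solve for the choice distribution instead of the parameters, and we prove that this problem is always well conditioned.

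Şimşek and Topaloglu [ST18] fit the model by expectation maximization. Li, Luo, Huang and Shi [LLHS25] estimate its parameters for online assortment optimization, under non-degeneracy assumptions. Optimization with known parameters is studied in [BGG16, FT17, DGSY20].

**Learning on all slates.** For softmax, Chierichetti et al. [CGK+26] solve the task of Definition 1.2 with $\Theta(n\log n/\epsilon^2)$ adaptive queries. For constant $\epsilon$, they show that the non-adaptive complexity is $\widetilde\Theta(n^2)$. Mixtures of two softmax models are studied in [CKT18, Tan20].

A Markov chain choice model is a random utility model [Ber16], so the general learner of [CGK+24] applies to it. That learner uses slates of size $\Theta(\sqrt n)$ and superpolynomially many queries. For Markov chain models we reduce the slate size to three and the number of queries to a polynomial.

**Rescaled regression.** The work [GSY23] minimizes a regularized squared norm of (1) by an approximate Newton method, where $u$ is an entrywise exponential or hyperbolic function of a linear map. We borrow the residual, and use linear programming as the solver. Clearing denominators is also classical in rational curve fitting [Lev59].

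**Electrical networks.** Our proofs use Laplacians of balanced directed graphs, as in [CKP+16]. Part 3 of Lemma A.1 is a form of Tetali's extension of Foster's theorem to non-reversible chains [Tet94]. We include a short proof.

## 3 Preliminaries

**Notation.** Distributions and signed measures on $V$ are row vectors, and functions on $V$ are column vectors. We write $e_a$ for a standard basis vector of either kind and $\mathbf 1$ for the all-ones vector. The vector $x|_S$ agrees with $x$ on $S$ and is zero elsewhere. We write $x(S)$ for the sum of $x$ over $S$, and $S+b$ for $S\cup\{b\}$.

### 3.1 Hitting Matrices and Circulations: Definitions

**Definition 3.1 (Hitting matrix and diverted demand).** For nonempty $S\subseteq V$, let $H_S$ be the matrix whose row $H_S(a)$ is the law of the first state in $S$ of the walk started at $a$. Thus $P_S=\lambda H_S$, and $H_S(a)=e_a$ for $a\in S$. For $b\notin S$, define
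$$p_{S,b}:=P_{S+b}(b),\qquad u_{S,b}:=P_S-P_{S+b}|_S.$$

**Definition 3.2 (Circulation).** A *circulation* is an irreducible nonnegative matrix $c$ such that
$$d_a:=\sum_bc_{ab}=\sum_bc_{ba}\quad\text{for all }a.$$
Its chain is $\rho_{ab}=c_{ab}/d_a$, and its Laplacian is $L:=\operatorname{diag}(d)-c$.

All row sums and column sums of $L$ vanish. Every irreducible chain arises from a circulation: take $c_{ab}=\pi_a\rho_{ab}$, where $\pi$ is its stationary law.

**Definition 3.3 (Base slates).** For a slate $T$ of size $m\ge2$, let
$$\mathcal B(T):=\{O\cup\{j,k\}: j,k\in T,\ j\ne k\}.$$
Distinct pairs give distinct base slates. For a family of vectors $v=(v_B)_{B\in\mathcal B(T)}$, let $\|v\|_{[T]}$ be the sum of the $m-1$ largest values of $\|v_B\|_1$. This is a norm.

### 3.2 Basic Properties

**Fact 3.4.** Let $\emptyset\ne S\subseteq T\subseteq V$ and $b\notin S$.

- **Part 1.** $H_TH_S=H_S$, and $\|xH_S\|_1\le\|x\|_1$ for all $x$.
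- **Part 2.** $P_T(a)\le P_S(a)$ for all $a\in S$.
- **Part 3.** $\langle u_{S,b},\mathbf 1\rangle=p_{S,b}$, and $u_{S,b}-\langle u_{S,b},\mathbf 1\rangle H_S(b)=0$.

*Proof.* Part 1 follows from the strong Markov property and the fact that $H_S$ is stochastic. For Part 2, if the first state in $T$ is $a\in S$, then $a$ is also the first state in $S$. For Part 3, Part 1 gives $P_S=P_{S+b}H_S=P_{S+b}|_S+p_{S,b}H_S(b)$. ∎

## 4 Technique Overview

**A well-conditioned linear system.** The unknown distribution $\nu=P_T$ satisfies $\nu H_B=P_B$ for every $B\in\mathcal B(T)$. A fixed subset of these equations can be arbitrarily ill conditioned. We show that the full system is well conditioned for every chain. The proof weights each pair by its flow times its effective resistance. Each weight is at most one, and the weights sum to at most $|T|-1$.

**Coefficients that cannot be estimated.** The coefficient $H_B(b)=u_{B,b}/p_{B,b}$ is a ratio whose normalizer may be tiny or zero. However, it enters the system multiplied by $\nu_b\le p_{B,b}$. We impose this inequality and work with the unnormalized vector $u_{B,b}$, which has an unbiased estimator. The estimation errors then appear with bounded coefficients and partly cancel. This cancellation gives the optimal exponent.

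**From a predictor to a chain.** It is not enough to find a chain for which the estimated hitting probabilities are nearly harmonic. One-step errors can accumulate over a very long walk.

We instead split the flow on each edge $(a,b)$ according to where the walk will end. This gives a vector $f_{ab}$ with total mass $c_{ab}$ and normalization $H_S(b)$. We require the split flow to be conserved *exactly*, and we allow error only in its rescaled residual (1). These constraints are linear and homogeneous, so a linear program can find the scale of each edge by itself. Exact conservation makes the errors cancel along the walk, whatever its length.

**Rare states.** For the fitting step, we add rarely reached states to each base slate, one at a time. This changes the choice distribution very little. Every remaining state then has a hitting distribution that can be estimated.

**Lower bound.** We hide a matching of close substitutes. Inside each pair, direct demand is biased one way and diverted demand is biased the other way. A small slate reveals a bias of order $\epsilon/n^2$, and only if it contains both members of a pair.

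## 5 Properties of Hitting Distributions

The upper bounds rest on two statements. Neither involves the mixing time or the smallest transition probability.

### 5.1 Pairs Control Every Slate

**Lemma 5.1 (Informal version of Lemma A.2).** If $\nu$ is a distribution on a slate $T$, then
$$\|\nu-P_T\|_1\le\big\|(\nu H_B-P_B)_B\big\|_{[T]}.$$

### 5.2 Rescaled Residuals Control Hitting Distributions

**Lemma 5.2 (Informal version of Lemma C.2).** Suppose a circulation is split into flows that are conserved outside $S$. Suppose the rescaled residual on each edge into $b$ has relative size at most $\beta_b$. Then its hitting distribution on $S$ has error at most
$$2\sum_{b\notin S}\beta_b\Pr[\text{its walk reaches }b\text{ before }S].$$

## 6 Regression Algorithms

### 6.1 Predicting on Every Slate

**Algorithm 1** (parameters $\eta,\delta\in(0,1)$). Let $N:=\lceil7\eta^{-2}\ln(n/\delta)\rceil$. Every estimate below uses its own fresh observations.

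*Sampling.* For every $B\in\mathcal B(V)$:

1. Let $\widetilde P_B$ be the empirical law of $N$ choices from $B$.
2. For each $b\notin B$, draw $N$ choices from $B$ and $N$ choices from $B+b$. Let $\widetilde u_{B,b}$ be the first empirical law minus the restriction of the second to $B$.
3. For each $b\notin B$, let $\widetilde p$ be the frequency of $b$ in $N$ choices from $B+b$. Choose a rational $\overline p_{B,b}$ with
$$\sqrt{\widetilde p}+\eta\le\sqrt{\overline p_{B,b}}\le\sqrt{\widetilde p}+2\eta.$$

*Prediction.* Singleton slates are trivial. Given a slate $T$ with $|T|\ge2$:

4. Let $\mathcal K_T$ be the set of distributions $\nu$ on $T$ with $\nu_b\le\overline p_{B,b}$ for all $B\in\mathcal B(T)$ and $b\in T\setminus B$.
5. Define
$$r_B(\nu):=\nu|_B+\sum_{b\in T\setminus B}\frac{\nu_b}{\overline p_{B,b}}\,\widetilde u_{B,b}-\widetilde P_B.$$
6. Return a minimizer $Q_T$ of $\|r(\nu)\|_{[T]}$ over $\mathcal K_T$. If $\mathcal K_T$ is empty, return the uniform law on $T$.

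Every sampled slate has at most three products, and at most $2n^3N$ choices are drawn. Step 6 is a linear program of polynomial size. Indeed, the sum of the $k$ largest of the numbers $z_B$ equals $\min_t\big(kt+\sum_B\max\{z_B-t,0\}\big)$.

### 6.2 Fitting a Markov Chain

**Algorithm 2** (input: a predictor $Q$ and a bound $\gamma>0$ on its error). Let $\theta:=54n^2\gamma$. For a slate $S$ and $b\notin S$, let $v_{S,b}$ be the entrywise positive part of $Q_S-Q_{S+b}|_S$, and let $q_{S,b}:=\|v_{S,b}\|_1$.

1. For each $B\in\mathcal B(V)$, start from $S=B$. While some $b\notin S$ has $q_{S,b}\le\theta$, add one such $b$ to $S$. Call the final slate $S_B$.
2. For $b\notin S_B$, set $h_{B,b}:=v_{S_B,b}/q_{S_B,b}$ and $\xi_{B,b}:=5\gamma/q_{S_B,b}$. For $b\in S_B$, set $h_{B,b}:=e_b$ and $\xi_{B,b}:=0$.
3. Find numbers $c_{ab}$ and vectors $f^B_{ab}\in\mathbb R^{S_B}$, indexed by $a\ne b$ and $B\in\mathcal B(V)$, that satisfy
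$$c_{ab}\ge1,\qquad \sum_bc_{ab}=\sum_bc_{ba},\qquad \langle f^B_{ab},\mathbf 1\rangle=c_{ab}, \tag{2}$$
$$\sum_bf^B_{ab}=\sum_bf^B_{ba}\quad\text{for }a\notin S_B, \tag{3}$$
$$\big\|f^B_{ab}-\langle f^B_{ab},\mathbf 1\rangle\,h_{B,b}\big\|_1\le\xi_{B,b}\,\langle f^B_{ab},\mathbf 1\rangle. \tag{4}$$
4. Return $\widehat\lambda:=Q_V$ and the chain $\widehat\rho$ of the circulation $c$, with $c_{aa}=0$.

The algorithm evaluates $Q$ on $O(n^4)$ slates and solves one linear program of polynomial size.

## 7 Conclusion

Every Markov chain choice model can be learned on all slates, properly and in polynomial time, from choices among at most three products. For non-adaptive learners with bounded slates, the sample complexity is $\widetilde\Theta(n^6/\epsilon^2)$.

Three quantitative questions remain. The adaptive complexity with bounded slates lies between $n^5$ and $n^6\log n$ for constant $\epsilon$. Our efficient proper learner uses more samples than the lower bound requires. Finally, we have not determined how much large slates can save.

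---

# Appendix

**Roadmap.** Appendix A proves that pairs control every slate, and Appendix B uses this to analyze Algorithm 1. Appendix C relates rescaled residuals to hitting distributions, and Appendix D uses this to analyze Algorithm 2. Appendix E proves the lower bounds. Appendix F assembles the main theorem and gives an application.

## A Pairs Control Every Slate

### A.1 Effective Resistances

**Lemma A.1.** Suppose that

- $c$ is a circulation on $m\ge2$ states, with Laplacian $L$;
- $h_{jk}(a)$ is the probability that its walk from $a$ reaches $j$ before $k$.

Then there are numbers $R_{jk}=R_{kj}>0$, for $j\ne k$, with the following properties.

- **Part 1.** For every signed measure $\Delta$ of total mass zero, there is a function $\phi$ such that
$$\Delta_b=\sum_ac_{ab}(\phi_b-\phi_a)\qquad\text{and}\qquad\phi_j-\phi_k=R_{jk}\,\Delta h_{jk}.$$
- **Part 2.** $c_{jk}R_{jk}\le1$.
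- **Part 3.** $\sum_{j\ne k}c_{jk}R_{jk}\le2(m-1)$, where the sum is over ordered pairs.

*Proof.* Delete the row and column of one state from $L$ to obtain $L_0$. We have
$$L+L^\top=\sum_{j\ne k}c_{jk}(e_j-e_k)(e_j-e_k)^\top. \tag{5}$$
This is the Laplacian of a connected undirected graph. Hence $U:=(L_0+L_0^\top)/2$ is positive definite, and $L_0$ is invertible.

Let $G$ be $L_0^{-1}$ padded with a zero row and a zero column. For every column vector $x$ with sum zero,
$$LGx=x\qquad\text{and}\qquad L^\top G^\top x=x. \tag{6}$$
On the undeleted coordinates this is the definition of $G$. On the deleted coordinate it follows because both sides sum to zero.

Define $R_{jk}:=(e_j-e_k)^\top G(e_j-e_k)$. It is symmetric in $j$ and $k$. It is positive because $x^\top L_0^{-1}x=y^\top Uy$ for $y=L_0^{-1}x$.

Let $z:=G(e_j-e_k)$. By (6), $z$ is harmonic outside $\{j,k\}$, and $z_j-z_k=R_{jk}$. Uniqueness of harmonic extensions gives
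$$h_{jk}=(z-z_k\mathbf 1)/R_{jk}. \tag{7}$$

**Proof of Part 1.** Take $\phi:=G^\top\Delta^\top$. The first identity is $L^\top\phi=\Delta^\top$, which is (6). For the second, (7) and $\Delta\mathbf 1=0$ give $R_{jk}\Delta h_{jk}=\Delta G(e_j-e_k)=\phi_j-\phi_k$.

**Proof of Part 2.** We have
$$1/R_{jk}=(Lh_{jk})_j=\sum_ac_{ja}\big(1-h_{jk}(a)\big)\ge c_{jk}.$$
The first step uses (6) and (7). The last step keeps only the term $a=k$.

**Proof of Part 3.** Write $L_0=U^{1/2}(I+J)U^{1/2}$, where $J$ is skew-symmetric. Since $\|(I+J)x\|_2^2=\|x\|_2^2+\|Jx\|_2^2$, the matrix $(I+J)^{-1}$ has spectral norm at most one. By (5),
$$\sum_{j\ne k}c_{jk}R_{jk}=2\operatorname{tr}(L_0^{-1}U)=2\operatorname{tr}\big((I+J)^{-1}\big)\le2(m-1).\qquad∎$$

### A.2 The Stability Bound

**Lemma A.2.** Suppose that

- $T$ is a slate of size $m\ge2$;
- $\nu$ is a distribution on $T$.

Then
$$\|\nu-P_T\|_1\le\big\|(\nu H_B-P_B)_{B\in\mathcal B(T)}\big\|_{[T]}.$$

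*Proof.* Observe the walk only at the times when it is in $T$. This is an irreducible chain on $T$. For $a,j,k\in T$, it has the same probability of reaching $j$ before $k$ from $a$ as the original chain.

Apply Lemma A.1 to a circulation of this chain and to $\Delta:=\nu-P_T$. Put $w_{jk}:=(c_{jk}+c_{kj})R_{jk}/2$. Then
$$
\begin{aligned}
\|\Delta\|_1&\le\sum_{j\ne k}c_{jk}|\phi_j-\phi_k|\\
&=\sum_{\{j,k\}\subseteq T}w_{jk}\,\|\Delta H_{\{j,k\}}\|_1\\
&\le\sum_{\{j,k\}\subseteq T}w_{jk}\,\|\Delta H_{O\cup\{j,k\}}\|_1.
\end{aligned}
$$
The first two steps use Part 1 of Lemma A.1 and the identity $\|\Delta H_{\{j,k\}}\|_1=2|\Delta h_{jk}|$. The third uses Part 1 of Fact 3.4.

By Parts 2 and 3 of Lemma A.1, the weights lie in $[0,1]$ and sum to at most $m-1$. The last expression is therefore at most the sum of the $m-1$ largest values of $\|\Delta H_B\|_1$. Finally, $\Delta H_B=\nu H_B-P_B$. ∎

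## B Error of the Predictor

### B.1 The Normalizers

**Lemma B.1.** In Algorithm 1, with probability at least $1-\delta/2$, the following hold for every slate $T$ of size $m\ge2$.

- **Part 1.** $P_T\in\mathcal K_T$.
- **Part 2.** For all $\nu\in\mathcal K_T$ and $B\in\mathcal B(T)$,
$$\sum_{b\in T\setminus B}\nu_b\,\big|1-p_{B,b}/\overline p_{B,b}\big|\le6\eta\sqrt m.$$

*Proof.* Consider one pair $(B,b)$ and drop the subscripts. The relative entropy between Bernoulli laws with means $x$ and $p$ is at least $(\sqrt x-\sqrt p)^2$. The Chernoff bound therefore gives
$$\Pr\big[|\sqrt{\widetilde p}-\sqrt p|>\eta\big]\le2e^{-N\eta^2}\le2(\delta/n)^7.$$
There are at most $n^3/2$ pairs $(B,b)$. So with probability at least $1-\delta/2$, all of them satisfy
$$\sqrt p\le\sqrt{\overline p}\le\sqrt p+3\eta. \tag{8}$$

**Proof of Part 1.** Part 2 of Fact 3.4 and (8) give $P_T(b)\le p_{B,b}\le\overline p_{B,b}$.

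**Proof of Part 2.** By (8),
$$0\le1-p/\overline p\le2\big(1-\sqrt{p/\overline p}\big)\le6\eta/\sqrt{\overline p}.$$
Since $\nu_b\le\overline p_{B,b}$, the sum is at most $6\eta\sum_b\sqrt{\nu_b}$. By Cauchy–Schwarz this is at most $6\eta\sqrt m$. ∎

### B.2 The Unnormalized Noise

For a slate $T$ and $B\in\mathcal B(T)$, define
$$Z_B(\nu):=\sum_{b\in T\setminus B}\frac{\nu_b}{\overline p_{B,b}}\,(\widetilde u_{B,b}-u_{B,b})-(\widetilde P_B-P_B).$$

**Lemma B.2.** With probability at least $1-\delta/2$, every slate $T$ of size $m\ge2$ and every $\nu\in\mathcal K_T$ satisfy
$$\|Z(\nu)\|_{[T]}\le2\eta m^{3/2}.$$

*Proof.* Condition on all the values $\overline p_{B,b}$. They are independent of the other estimates.

The set $\mathcal K_T$ lies in the box of vectors $\nu\in[0,1]^T$ that satisfy all the constraints $\nu_b\le\overline p_{B,b}$. The function $\|Z(\nu)\|_{[T]}$ is convex, so it suffices to bound it at the $2^m$ vertices of this box.

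Fix $T$, a vertex $\nu$, a family $\mathcal F\subseteq\mathcal B(T)$ of size $m-1$, and sign vectors $s_B\in\{\pm1\}^B$ for $B\in\mathcal F$. Consider
$$X:=\sum_{B\in\mathcal F}\langle s_B,Z_B(\nu)\rangle.$$
This is a sum of at most $2m^2N$ independent centered terms, one for each observation used. Each term ranges over an interval of length at most $2/N$, because $0\le\nu_b/\overline p_{B,b}\le1$. Hoeffding's inequality gives
$$\Pr[X>2\eta m^{3/2}]\le e^{-N\eta^2m}\le(\delta/n)^{7m}.$$

The norm $\|Z(\nu)\|_{[T]}$ is the maximum of $X$ over $\mathcal F$ and the signs. For each $m$, the number of choices of $(T,\nu,\mathcal F,s)$ is at most
$$n^m\cdot2^m\cdot(n^2/2)^m\cdot8^m\le n^{6m}.$$
The total failure probability is thus at most $\sum_{m\ge2}(\delta/n)^m\le\delta/2$. ∎

### B.3 Accuracy on Every Slate

**Lemma B.3.** With probability at least $1-\delta$, Algorithm 1 satisfies
$$\|Q_T-P_T\|_1\le16\eta|T|^{3/2}$$
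for all slates $T$ simultaneously.

*Proof.* Assume the events of Lemmas B.1 and B.2, and let $m=|T|\ge2$. Part 3 of Fact 3.4 gives
$$r_B(\nu)-(\nu H_B-P_B)=Z_B(\nu)-\sum_{b\in T\setminus B}\nu_b\Big(1-\frac{p_{B,b}}{\overline p_{B,b}}\Big)H_B(b).$$
For every $\nu\in\mathcal K_T$, the family on the right has $\|\cdot\|_{[T]}$ norm at most $D:=8\eta m^{3/2}$. Therefore
$$
\begin{aligned}
\|Q_T-P_T\|_1&\le\|(Q_TH_B-P_B)_B\|_{[T]}\\
&\le\|r(Q_T)\|_{[T]}+D\\
&\le\|r(P_T)\|_{[T]}+D\\
&\le2D.
\end{aligned}
$$
The first step is Lemma A.2. The third uses the optimality of $Q_T$ and $P_T\in\mathcal K_T$. The last uses $P_TH_B=P_B$. ∎

## C Rescaled Residuals Control Hitting Distributions

In this appendix, $c$ is an arbitrary circulation on $V$, with degrees $d$, Laplacian $L$ and hitting matrices $\widehat H_S$.

Fix a nonempty set $S$ and an initial distribution $\mu$. The *occupation density* of $(\mu,S)$ is the function
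$$g_a:=\frac{\mathbb E_\mu[\text{number of visits to }a\text{ strictly before reaching }S]}{d_a}.$$
It vanishes on $S$.

### C.1 Variation of the Occupation Density

The values of $g$ can be huge. The next lemma shows that its differences, weighted by the flow, stay bounded.

**Lemma C.1.** Let $g$ be the occupation density of $(\mu,S)$.

- **Part 1.** $g^\top L=\mu-\mu\widehat H_S$.
- **Part 2.** For every $b\notin S$,
$$\sum_ac_{ab}|g_a-g_b|\le2\,(\mu\widehat H_{S+b})(b).$$

**Proof of Part 1.** Count the expected visits to a state $x$ up to and including the time at which $S$ is reached. The count equals $d_xg_x+(\mu\widehat H_S)(x)$. Every such visit is either the initial state or follows a transition, so the count also equals $\mu_x+\sum_ag_ac_{ax}$.

**Proof of Part 2.** Let $p:=(\mu\widehat H_{S+b})(b)$. Splitting the walk at its first visit to $S+b$ gives $g=g'+pg''$. Here $g'$ is the occupation density of $(\mu,S+b)$, and $g''$ is that of $(e_b,S)$.

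We have $g'\ge0$ and $g'_b=0$. Part 1 at coordinate $b$ gives
$$\sum_ac_{ab}|g'_a-g'_b|=p-\mu_b\le p.$$

For $g''$, Part 1 gives $\sum_ac_{ax}(g''_x-g''_a)=0$ at every $x\notin S+b$. So $g''$ is harmonic there for the chain of the circulation $c^\top$. It is nonnegative and vanishes on $S$, so the maximum principle gives $g''_a\le g''_b$ for all $a$. Part 1 at coordinate $b$ now yields
$$\sum_ac_{ab}|g''_a-g''_b|=\sum_ac_{ab}(g''_b-g''_a)=1.$$
The triangle inequality completes the proof. ∎

### C.2 The Residual Bound

**Lemma C.2.** Suppose that

- $H_S$ is the hitting matrix of the true model;
- the row vectors $f_{ab}$, for $a\ne b$, satisfy $\sum_bf_{ab}=\sum_bf_{ba}$ for all $a\notin S$;
- $\|f_{ab}-c_{ab}H_S(b)\|_1\le\beta_bc_{ab}$, where $\beta_b\ge0$ for all $b$ and $\beta_b=0$ for $b\in S$.

Then every distribution $\mu$ satisfies
$$\|\mu H_S-\mu\widehat H_S\|_1\le2\sum_{b\notin S}\beta_b\,(\mu\widehat H_{S+b})(b).$$

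*Proof.* Let $E_{ab}:=f_{ab}-c_{ab}H_S(b)$. For $a\notin S$, row $a$ of $LH_S$ is
$$\sum_{b\ne a}c_{ba}H_S(a)-\sum_{b\ne a}c_{ab}H_S(b)=\sum_{b\ne a}E_{ab}-\sum_{b\ne a}E_{ba}, \tag{9}$$
because $f$ is conserved at $a$. Let $g$ be the occupation density of $(\mu,S)$. Then
$$
\begin{aligned}
\mu H_S-\mu\widehat H_S&=(\mu-\mu\widehat H_S)H_S\\
&=g^\top LH_S\\
&=\sum_{a\ne b}(g_a-g_b)E_{ab}.
\end{aligned}
$$
The first step holds because $\mu\widehat H_S$ is supported on $S$. The second is Part 1 of Lemma C.1. The third uses (9) and the fact that $g$ vanishes on $S$.

Take $\ell_1$ norms and apply Part 2 of Lemma C.1 to each $b\notin S$. ∎

## D Error of the Fitted Model

Throughout this appendix, assume that $Q_T$ is a distribution on $T$ with $\|Q_T-P_T\|_1\le\gamma$ for every slate $T$.

### D.1 The Enlarged Slates and Feasibility

**Lemma D.1.** Algorithm 2 has the following properties.

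- **Part 1.** For every slate $S$ and $b\notin S$, we have $|q_{S,b}-p_{S,b}|\le2\gamma$.
- **Part 2.** For $b\notin S_B$, we have $q_{S_B,b}>\theta$ and $\|h_{B,b}-H_{S_B}(b)\|_1\le4\gamma/q_{S_B,b}$.
- **Part 3.** $P_{S_B}(S_B\setminus B)\le2n\theta$.
- **Part 4.** The system (2)–(4) is feasible.

**Proof of Part 1.** The vector $u_{S,b}$ is nonnegative, so taking a positive part cannot increase the distance to it. Hence $\|v_{S,b}-u_{S,b}\|_1\le2\gamma$. The norms of these two vectors are $q_{S,b}$ and $p_{S,b}$.

**Proof of Part 2.** The first claim is the stopping rule of Step 1. For the second, Part 3 of Fact 3.4 gives
$$\|v_{S,b}-q_{S,b}H_S(b)\|_1\le\|v_{S,b}-u_{S,b}\|_1+|p_{S,b}-q_{S,b}|\le4\gamma.$$
Take $S=S_B$ and divide by $q_{S,b}$.

**Proof of Part 3.** Initially $P_B(B)=1$. Adding $b$ to the current slate $S$ lowers the mass on $B$ by
$$u_{S,b}(B)\le p_{S,b}\le\theta+2\gamma\le2\theta.$$
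There are at most $n$ additions.

**Proof of Part 4.** Take a circulation of the true chain and delete its diagonal, which changes no hitting matrix. Add $t>0$ to every off-diagonal entry, and then divide by $t$. The result is a circulation $c$ with $c_{ab}\ge1$ for $a\ne b$.

Let $H^t_S$ denote its hitting matrices, and set $f^B_{ab}:=c_{ab}H^t_{S_B}(b)$. Then (2) holds. Both sides of (3) equal $d_aH^t_{S_B}(a)$.

Hitting matrices are continuous at an irreducible chain, so $H^t_S\to H_S$ as $t\to0$. By Part 2, constraint (4) holds for all $b\notin S_B$ once $t$ is small enough. For $b\in S_B$, its left side is zero. ∎

### D.2 Every Feasible Point Is Accurate

**Lemma D.2.** Let $\widehat P$ be the choice distributions of the model returned by Algorithm 2. Then
$$\mathcal E:=\max_T\|\widehat P_T-P_T\|_1\le500n^4\gamma.$$

*Proof.* We bound $\mathcal E$ in terms of itself. Fix a slate $T$ with $|T|\ge2$ and a base slate $B\in\mathcal B(T)$. Write $S:=S_B$.

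**Step 1. Hitting distributions on $S$.** Let $\mu$ be either $\widehat\lambda$ or $\widehat P_{T\cup S}$. In both cases, $\mu$ is the law of the fitted walk at a stopping time no later than its first visit to $S$. Hence $\mu\widehat H_S=\widehat P_S$. For the same reason, every $b\notin S$ satisfies
$$(\mu\widehat H_{S+b})(b)\le\widehat P_{S+b}(b)\le q_{S,b}+2\gamma+\mathcal E/2,$$
where the second inequality uses Part 1 of Lemma D.1.

By (4) and Part 2 of Lemma D.1, Lemma C.2 applies with $\beta_b=9\gamma/q_{S,b}$ for $b\notin S$. Since $q_{S,b}>\theta\ge2\gamma$, it gives
$$\|\mu H_S-\widehat P_S\|_1\le18n\gamma\Big(2+\frac{\mathcal E}{2\theta}\Big)=36n\gamma+\frac{\mathcal E}{6n}=:\zeta. \tag{10}$$

**Step 2. The added states remain rare.** Use (10) with $\mu=\widehat\lambda$. Since $\lambda=P_V$, we have $\|\widehat\lambda-\lambda\|_1\le\gamma$, and so
$$\|\widehat P_S-P_S\|_1\le\zeta+\gamma. \tag{11}$$
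The first state in $T\cup S$ can differ from the first state in $T$ only if the first state in $S$ lies outside $B$. By (11) and Part 3 of Lemma D.1,
$$\|\widehat P_T-\widehat P_{T\cup S}\|_1\le2\widehat P_S(S\setminus B)\le4n\theta+\zeta+\gamma. \tag{12}$$

**Step 3. From $S$ to $B$.** We have
$$
\begin{aligned}
\|\widehat P_TH_B-P_B\|_1&\le\|\widehat P_TH_S-P_S\|_1\\
&\le\|\widehat P_T-\widehat P_{T\cup S}\|_1+\|\widehat P_{T\cup S}H_S-\widehat P_S\|_1+\|\widehat P_S-P_S\|_1\\
&\le4n\theta+3\zeta+2\gamma.
\end{aligned}
$$
The first two steps use Part 1 of Fact 3.4 and the triangle inequality. The last combines (10), (11) and (12).

**Step 4. From $B$ to $T$.** The bound of Step 3 holds for every $B\in\mathcal B(T)$. Apply Lemma A.2 with $\nu=\widehat P_T$ and maximize over $T$:
$$\mathcal E\le n(4n\theta+3\zeta+2\gamma)=(216n^4+108n^2+2n)\gamma+\mathcal E/2.$$
Since $n\ge2$, this gives $\mathcal E\le500n^4\gamma$. ∎

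## E Lower Bounds

### E.1 The Hard Models

Let $n\ge4$, $r:=\lfloor(n-1)/3\rfloor$ and $0<\alpha\le1/2$. Designate $r$ products as *starters* and $2r$ other products as *twins*. The remaining options, including the outside option if there is one, are *idle*.

A model is indexed by a matching of the twins into pairs $\{i^+,i^-\}$ for $i=1,\dots,r$, by signs $\sigma\in\{\pm1\}^r$, and by a small $t>0$.

- Each starter has initial probability $1/(2r)$. The twin $i^\pm$ has initial probability $(1\pm\alpha\sigma_i)/(4r)$.
- A starter moves to $i^\pm$ with probability $(1\mp\alpha\sigma_i)/(2r)$.
- A twin moves to its partner with probability $1-t-t^2$, to a uniform twin with probability $t$, and to a uniform option with probability $t^2$.
- An idle option moves to a uniform twin.

This chain is irreducible.

**Lemma E.1.** Suppose that a slate $S$ contains $a$ starters and meets $k$ of the pairs. As $t\to0$, the distribution $P_S$ has a limit with the following properties.

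- **Part 1.** If $S$ contains both $i^+$ and $i^-$, then
$$P_S(i^\pm)=\frac{1-a/(2r)}{2k}\pm\frac{\alpha\sigma_ia}{4r^2}.$$
- **Part 2.** No other entry depends on $\sigma$.

*Proof.* Each entry is a bounded rational function of $t$, so the limit exists.

Suppose $k=0$. Merging all twins into one state gives a Markov chain whose parameters do not depend on $\sigma$. So $P_S$ does not depend on $\sigma$ either.

Now let $k\ge1$. The walk stops at time zero at each offered starter with probability $1/(2r)$. It avoids this and first enters the twins at $i^\pm$ with probability
$$\frac{1\pm\alpha\sigma_i}{4r}+\frac{r-a}{2r}\cdot\frac{1\mp\alpha\sigma_i}{2r}=\frac{2r-a}{4r^2}\pm\frac{\alpha\sigma_ia}{4r^2}.$$
In the limit, the walk then behaves as follows.

- In a fully offered pair, it stops at once.
- In a pair with one offered twin, it stops at that twin.
- In any other pair, it restarts from a uniform twin.

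Each of the $k$ pairs therefore receives total mass $(1-a/(2r))/k$. Only the first entry into the twins contributes a bias. Both parts follow. ∎

### E.2 The Sample Lower Bound

**Lemma E.2.** Suppose that

- $n\ge4$ and $0<\epsilon\le1/40$;
- a learner observes at most $M$ choices, from slates of at most $K$ products;
- for every model, it estimates $P_V$ to $\ell_1$ error $\epsilon$ with probability at least $2/3$.

Then $K\ge3$ and $M=\Omega(n^5/(K^4\epsilon^2))$. If the learner is non-adaptive, then $M=\Omega(n^6/(K^5\epsilon^2))$.

*Proof.* Take $\alpha:=20\epsilon$. The target $P_V=\lambda$ does not depend on $t$. The law of the learner's transcript converges in total variation as $t\to0$. So the guarantee also holds for the limits in Lemma E.1, and we work with those.

Draw the matching and $\sigma$ uniformly at random. For a given matching, let $\mathbb P_\sigma$ be the law of the transcript. Let $\sigma^i$ be $\sigma$ with sign $i$ flipped. We follow Assouad's argument.

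**Step 1. The learner recovers most signs.** Guess $\sigma_i$ by comparing the estimated masses of $i^+$ and $i^-$. Each wrong guess contributes at least $\alpha/(2r)$ to the $\ell_1$ error. When the learner succeeds, at most a fraction $2\epsilon/\alpha=1/10$ of the guesses are wrong. The expected fraction of wrong guesses is thus at most
$$\frac13+\frac23\cdot\frac1{10}=\frac25.$$
A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. Averaging over the matching, $\sigma$ and a uniform index $i$ gives
$$\mathbb E\,\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})\ge1/5. \tag{13}$$

**Step 2. Each observation reveals little.** Flipping $\sigma_i$ changes $P_S$ only if $S$ contains $i^+$, $i^-$ and a starter. In particular, (13) forces $K\ge3$.

For such a slate, the flip swaps two probabilities $x+y$ and $x-y$. By Lemma E.1 and $a,k\le\min\{r,K\}$, they satisfy
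$$x\ge\frac1{4K},\qquad 0\le y\le\frac{\alpha K}{4r^2},\qquad y\le\alpha x\le\frac x2.$$
The relative entropy of one observation is therefore
$$2y\ln\frac{x+y}{x-y}\le\frac{8y^2}x\le\frac{2\alpha^2K^3}{r^4}.$$

Let $M_i$ count the observations whose slate contains pair $i$, and let $\overline M:=\mathbb E\sum_iM_i$. The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality bound the left side of (13) by $\sqrt{\alpha^2K^3\overline M/r^5}$. Hence
$$\overline M\ge\frac{r^5}{25\alpha^2K^3}.$$

**Step 3. Few slates contain a pair.** A slate contains at most $K/2$ pairs, so $\overline M\le KM/2$. This proves the adaptive bound.

For a non-adaptive learner, the slates are independent of the matching. Two given twins are partners with probability $1/(2r-1)$. So $\overline M\le M\binom K2/(2r-1)$, which proves the non-adaptive bound. ∎

## F Main Result

### F.1 Sample Complexity and Running Time

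**Theorem F.1.** Let $n\ge4$, and let $\epsilon\in(0,1/40]$ and $\delta\in(0,1/3]$ be rational. Consider the task of Definition 1.2, with or without an outside option, with success probability at least $1-\delta$ for every model.

- **Part 1.** A non-adaptive learner solves it with $O(n^6\epsilon^{-2}\log(n/\delta))$ choices from slates of at most three products. Training and each prediction take time $\operatorname{poly}(n,1/\epsilon,\log(1/\delta))$.
- **Part 2.** Any learner that uses slates of at most $K$ products needs $K\ge3$ and $\Omega(n^5/(K^4\epsilon^2))$ choices. If it is non-adaptive, it needs $\Omega(n^6/(K^5\epsilon^2))$ choices.
- **Part 3.** A proper non-adaptive learner solves it with $O(n^{14}\epsilon^{-2}\log(n/\delta))$ choices from slates of at most three products, in time $\operatorname{poly}(n,1/\epsilon,\log(1/\delta))$.

**Proof of Part 1.** Run Algorithm 1 with $\eta=\epsilon/(16\lceil n^{3/2}\rceil)$ and apply Lemma B.3. The number of choices is at most $2n^3N$, which is the stated bound.

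**Proof of Part 2.** This is Lemma E.2.

**Proof of Part 3.** Apply Part 1 with accuracy $\gamma=\epsilon/(500n^4)$, and give the resulting predictor to Algorithm 2. That algorithm draws no further choices. By Lemma D.1 it returns a model, and by Lemma D.2 this model has error at most $\epsilon$ on every slate.

**Proof of the running times.** All coefficients of the linear programs are computed from observed frequencies and the accuracy parameters. They are rationals of polynomial bit length, whatever the true model is. Polynomial-time linear programming returns exact solutions of polynomial bit length. ∎

If predictions are needed only on slates of size at most $m$, Lemma B.3 reduces the sample size in Part 1 to $O(n^3m^3\epsilon^{-2}\log(n/\delta))$.

### F.2 Application to Assortment Optimization

Suppose there is an outside option. For prices $w\in[0,1]^V$ that vanish on it, the revenue of a slate is $\operatorname{Rev}_w(T):=\langle P_T,w\rangle$. When $\lambda$ and $\rho$ are given, a slate of maximum revenue can be found in polynomial time by linear programming [BGG16, FT17].

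**Corollary F.2 (One data set serves all prices).** On the success event of Part 3 of Theorem F.1, the following hold for all rational prices $w$ simultaneously.

- **Part 1.** A slate whose revenue is within $\epsilon$ of the maximum can be computed in polynomial time.
- **Part 2.** Consider any family of permitted slates, and any $\kappa$-approximation algorithm for known Markov chain models over that family, with $0<\kappa\le1$. Run on the fitted model, it returns a slate whose true revenue is at least $\kappa\cdot\mathrm{OPT}-\epsilon$.

*Proof.* The true and fitted revenues differ by at most $\epsilon/2$ on every slate. A $\kappa$-approximate solution for the fitted model therefore has true revenue at least
$$\kappa(\mathrm{OPT}-\epsilon/2)-\epsilon/2\ge\kappa\cdot\mathrm{OPT}-\epsilon.$$
This proves Part 2. Part 1 is the unconstrained case with $\kappa=1$. ∎
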